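# A 4.132-Approximation for the k-Traveling Repairmen Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic polynomial-time 4.132-approximation algorithm for the k-traveling repairmen problem with a common depot, in an arbitrary symmetric metric and with k part of the input. Fakcharoenphol, Harrelson, and Rao obtained the factor 8.497, and the best subsequent factor we know of is the 7.183 of Post and Swamy. Our main subroutine finds k routes that serve a prescribed number of customers, under an objective that rewards routes for ending far from the depot. It combines moat growing with matroid intersection. A tour-partitioning rule then divides these routes among the repairmen.

Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

Additional Key Words and Phrases: Minimum latency, vehicle routing, matroid intersection

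## 1. *Introduction*

In the *k-traveling repairmen problem*, k repairmen leave a depot s to visit n customers in a metric space, and we want the total time that the customers wait to be small. The usual algorithms work in phases. Each phase finds a cheap way to reach many customers, serves them, and brings everybody home.

With several repairmen, the work of a phase must also be divided. Choosing one tree per repairman loses coverage. Cutting one large tree into k parts adds trips to and from the depot. These losses have kept the approximation factor at twice that of the one-repairman problem or more. We remove most of the difference.

## 2. *Related Work*

Fakcharoenphol et al. [2007] gave the first approximation algorithm for the problem. With the subroutine of Chaudhuri et al. [2003], its factor is 8.497. Chekuri and Kumar [2004] studied the version with several depots. Post and Swamy [2015] obtained 8.497 for that version and 7.183 for a common depot. The latter result rests on a tree that is as good, for the prize-collecting objective, as any collection of rooted paths. Their tree keeps no record of where the paths end. Our structure does.

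2.1. ONE-REPAIRMAN VERSION. Blum et al. [1994] introduced the concatenation of geometrically growing tours. Goemans and Kleinberg [1996] chose the tours by a shortest-path computation, as we will. Our analysis of that step uses a random geometric scale, as in Fakcharoenphol et al. [2007]. Chaudhuri et al. [2003] reached the factor 3.59 by comparing trees with paths, and we do not improve their bound for k = 1.

Their subroutine comes from work on the i-MST problem, from which we also borrow three techniques:

- the moat growing and pruning of Goemans and Williamson [1995];
- interpolation between two runs at a critical penalty [Garg 1996, 2005], recently treated by Gholami et al. [2026];
- guessing a few points of the optimum [Arora and Karakostas 2000].

2.2. VEHICLE ROUTING AND MATROIDS. Cutting a tour by customer count is due to Haimovich and Rinnooy Kan [1985]. We use the regret distances of Friggstad and Swamy [2014]. Matroid intersection was applied to spanning problems with several depots and terminals by Rathinam and Sengupta [2006] and Bae and Rathinam [2012]. Zhao and Xiao [2026] use matroid parity for regret-bounded routing. In those problems every customer is visited, whereas a phase must choose its customers. Our way of moving between optimal common bases follows Berger et al. [2011].

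## 3. *Definitions and Summary of Results*

The input is an integer k and a rational symmetric metric d on a depot s and n customers. A *route* is a path starting at s, possibly with no customers. The routes of a collection share no customer. The *latency* of a customer is its distance from s along its route, and the *cost* of a collection is the sum of the latencies. Let $M_k^*$ be the least cost of k routes that visit all customers.

The *height* of a point is $h(v)=d(s,v)$. For a route or walk P from s, let $d(P)$ be its length and $h(P)$ the height of its last point. Its *closed length* is $d(P)+h(P)$.

THEOREM 3.1. *The k-traveling repairmen problem with a common depot has a deterministic polynomial-time 4.132-approximation algorithm.*

The degree of the polynomial is independent of k, but it is very large.

For a constant $\theta\in[0,1)$, define
$$\psi(P)=d(P)+(1-2\theta)h(P).$$
Most of the work goes into the following subroutine.

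THEOREM 3.2. *Fix rational $\theta\in[0,1)$ and $\epsilon>0$. Suppose that some k routes visit at least m customers, and that each of them satisfies $d(P)-\theta h(P)\le R$, where $R>0$. Given m and R, we can find in deterministic polynomial time k routes that visit at least m customers and satisfy $\sum_P\psi(P)\le 2(1+\epsilon)kR$.*

The proofs rest on three observations.

(1) Call $h(u)+d(u,v)-h(v)\ge0$ the *regret* of the arc $(u,v)$. A customer's latency is its height plus the regret of the arcs before it. If we concatenate k routes and cut them again, we can favor cuts on the arcs that return to s. These arcs then count for less than the others, and ψ is the resulting objective (Section 5).

(2) Moat growing bounds the cost of attaching or abandoning all points outside a given set. Matroid intersection finds paths whose cost, together with this bound, is at most that of the optimal paths with their penalties (Section 6.1).

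(3) At a critical penalty, we can move in small steps from a solution with too few customers to one with enough. This lets us meet the quota with a bounded number of additional connections (Sections 6.2 and 7).

## 4. *Technical Issues*

We assume that $k\le n$ and that all customers have positive height. Auxiliary points may be at distance zero from one another. Constants in $O(\cdot)$ are absolute.

Deleting a point other than the first from a walk does not increase ψ. For the last point, this follows from $|1-2\theta|\le1$ and $|h(u)-h(v)|\le d(u,v)$.

LEMMA 4.1. *Given a connected multigraph G with k edge-disjoint trails from s to $z_1,\dots,z_k$, we can find k routes that visit all its customers and satisfy $\sum_P\psi(P)\le 2\big(d(G)-\theta\sum_i h(z_i)\big)$.*

PROOF. Double the edges outside the trails. Each component of doubled edges touches a trail, so its Euler tour can be spliced in. The resulting walks end at the $z_i$ and have total length at most $2d(G)-\sum_i h(z_i)$. Now delete repeated and auxiliary points. □

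LEMMA 4.2. *Let $\tau>0$. The edges of a rooted tree with lengths in $[0,\Delta]$ can be partitioned into subtrees of length at most $2\tau+\Delta$, at most one of which has length less than τ.*

PROOF. While the remaining length is at least τ, take a deepest vertex whose subtree has length at least τ. Each branch below it has length less than $\tau+\Delta$. Detach a minimal set of these branches of total length at least τ. □

We use the following facts about matroids; see Schrijver [2003, Chapters 39–41].

- **(M1)** The minimum-weight bases of a matroid are the bases of a matroid.
- **(M2)** A minimum-weight common base of two matroids can be found in polynomial time using only additions, subtractions, and comparisons of weights. We can also write the weights as $w_1+w_2$ so that this base has minimum $w_i$-weight in the ith matroid, for $i=1,2$ [Frank 1981].
- **(M3)** Let B be a base and $|B'|=|B|$. Join $e\in B\setminus B'$ to $f\in B'\setminus B$ when $B-e+f$ is a base. If this graph has a unique perfect matching, then $B'$ is a base.

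## 5. *The 4.132-Approximation Algorithm*

In this section we deduce Theorem 3.1 from Theorem 3.2.

5.1. DIVIDING THE WORK. Set
$$w=\tfrac18,\qquad \gamma=1-w,\qquad \delta=\tfrac9{40},\qquad \sigma=w+\delta,\qquad \alpha=1.2122,\qquad \beta=0.5522.$$
Suppose we have k routes visiting a nonempty set A, and a number $Q\ge|A|$. Give each customer *mass* $\gamma k/Q$. At the beginning of the first route, insert a dummy customer located at s, whose mass brings the total to $\gamma k$.

Concatenate the routes into one closed walk that goes back to s after each route. The k arcs that do so are the *return arcs*; for an empty route this is a loop.

Represent the walk on a circle of circumference k. Each route occupies one *block*. The block consists of a blank interval of length w, followed by one interval per customer, of length equal to its mass. Each return arc sits at the start of the following block.

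> **Algorithm.** Subroutine Divide(Q)
>
> Choose ξ uniformly from [0, 1), and mark the points ξ, ξ + 1, …, ξ + k − 1.
>
> For each mark do:
> - If it is within σ of the start of its block, cut the return arc at the start of that block.
> - Otherwise, move back by δ, find the customer whose interval contains this point, and cut the arc entering that customer.
>
> Turn each stretch between cuts into a route from s, omitting the dummy and intermediate visits to s. Add empty routes to obtain k routes.

For the given routes, put
$$X=\sum_P\big(d(P)-h(P)\big),\qquad E=2\sum_Ph(P),\qquad D=\sum_{v\in A}h(v).$$
The return arcs have total regret E, and the other arcs have total regret X.

LEMMA 5.1. *The output of Divide has expected cost at most $D+\frac{Q}{2k}(\alpha X+\beta E)$. Its expected total closed length is at most $X+E+2\gamma kD/Q$.*

PROOF. The closed walk has length $X+E$. Cutting a return arc adds nothing to the closed length. Cutting the arc into v adds at most $2h(v)$, and happens with probability at most the mass of v. This proves the second claim.

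By observation (1), the cost is at most D plus the sum, over uncut arcs, of the arc's regret times the number of customers between it and the next cut. We say that the arc *delays* these customers. A cut arc delays nobody. We bound the expected mass that an arc delays, unrolling the circle periodically.

Start at the beginning of a block, and consider a mark at distance u. Suppose it lies in the ith block encountered, at distance $u'$ from that block's start. The mass between our starting point and the resulting cut is at most
$$f(u)=u-(i-1)w-\min(u',\sigma).$$
Let the blocks divide $[0,y]$ into intervals of lengths $L_1,L_2,\dots$. For any $z\le\sigma$,
$$\int_0^y f(u)\,du=\frac{y^2}{2}-zy+\sum_i\int_0^{L_i}\big(z-(i-1)w-\min(u',\sigma)\big)\,du'\le\frac{y^2}{2}-zy+\frac12\sum_{i\ge0}\big((z-iw)^+\big)^2.$$
Put $\zeta=\delta^2+(\delta-w)^2=0.060625$. Since $w\le\delta\le2w$, the choices $z=\delta$ and $z=\sigma$ give, respectively,
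$$\int_0^y f\le \frac{y^2}{2}-\delta y+\frac\zeta2,\qquad\qquad \int_0^1 f\le\frac{(1-\sigma)^2+\zeta}{2}.\tag{1}$$

The distance from any fixed point to the next mark is uniform on [0, 1). So the second bound in (1) bounds the expected mass delayed by a return arc.

Any other arc of positive regret joins two customers, and sits at the common endpoint x of their intervals. Let a be the distance from x to the end of its block, and let $t=(a-\delta)^+$. Consider the first mark after the point $x+\min(a,\delta)$, at distance u from that point. Its cut is on our arc or a later one.

If $u<t$, the delayed mass is at most u. Otherwise it is at most $a+f(u-t)$, where f is measured from the next block. If $t\ge1$, the expectation is therefore at most 1/2. If $t<1$, put $y=1-t$ and use $a\le t+\delta$. By (1), the expectation is at most
$$\frac{t^2}{2}+(t+\delta)y+\frac{y^2}{2}-\delta y+\frac\zeta2=\frac{1+\zeta}{2}.$$

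Finally, a unit of mass contains at most $Q/(\gamma k)$ real customers. The lemma follows because $(1+\zeta)/\gamma\le\alpha$ and $((1-\sigma)^2+\zeta)/\gamma\le\beta$. □

5.2. CHOOSING THE PHASES. Set $b=4.4$, $\epsilon=10^{-5}$, and
$$C_1=2+(b-1)\alpha=6.12148,\qquad C_2=2+(b-1)\beta=3.87748,\qquad \theta=1-C_2/C_1.$$
With this θ, any k routes satisfy
$$C_1X+C_2E=C_1\sum_P\psi(P).\tag{2}$$

> **Algorithm.** 1
>
> For N = 0, …, n − 1, apply Theorem 3.2 with m = n − N and with every power R of 1 + ε between $(1-\theta)\min_v h(v)$ and $4n\max_v h(v)$, where v ranges over customers. Among the outputs that visit at least m customers, keep a collection $\mathcal P_N$ of least total ψ. Call this total $\Psi_N$.
>
> Find a shortest path from n to 0 in the graph that has an arc (N′, N) of length $\max(N,N'/b)\,\Psi_N$ for all integers $n\ge N'>N\ge0$.
>
> For each arc (N′, N) of this path, in order, do:
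> - Shortcut $\mathcal P_N$ to exactly N′ − N customers who have not yet been served.
> - Run Divide with $Q=\max(N'-N,(b-1)N)$, choosing ξ to minimize cost + (N/k) · (total closed length).
> - Give the routes to the repairmen, using the cyclic assignment that minimizes these customers' total latency. Each repairman starts as soon as he is back at s, and returns to s afterward.

Before the phase (N′, N) there are N′ unserved customers, and $\mathcal P_N$ misses at most N of them. So the shortcutting step is possible. The outcome of Divide changes at only $O(n)$ values of ξ, so the algorithm runs in polynomial time.

LEMMA 5.2. *Let $D^*$ be the sum of all customers' heights. The path found by Algorithm 1 has length at most $2k(1+\epsilon)^2(M_k^*-\theta D^*)/\ln b$.*

PROOF. In an optimal solution, label each customer v by its latency minus $\theta h(v)$. Labels do not decrease along a route. Sort them as $\phi_1\ge\dots\ge\phi_n$.

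The customers with labels at most $\phi_{N+1}$ form k prefixes of the optimal routes. These prefixes satisfy the hypothesis of Theorem 3.2 with $m=n-N$ and any $R\ge\phi_{N+1}$. Hence $\Psi_N\le2k(1+\epsilon)^2\phi_{N+1}$. The labels sum to $M_k^*-\theta D^*$.

Choose u uniformly from [0, 1), and set $x_j=nb^{u-j}$. Consider the path $n,\lfloor x_1\rfloor,\lfloor x_2\rfloor,\dots$, stopped when it reaches 0. Its jth arc has length at most $x_j\Psi_{\lfloor x_j\rfloor}$. Its expected length is therefore at most
$$\frac1{\ln b}\int_0^n\Psi_{\lfloor x\rfloor}\,dx=\frac1{\ln b}\sum_N\Psi_N.\qquad\square$$

PROOF OF THEOREM 3.1. Under a random cyclic assignment, the expected starting time of a route is 1/k times the total closed length of the earlier phases. The best assignment does at least as well in total. So the cost of our solution is at most the sum, over phases (N′, N), of the quantity minimized by ξ.

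Put $x=\max(N,N'/b)$. Since $\alpha,\beta\le2$, either value of Q gives $2N+\alpha Q\le C_1x$ and $2N+\beta Q\le C_2x$. By Lemma 5.1, equation (2), and the fact that shortcutting does not increase ψ, the phase contributes at most
$$\Big(1+\frac{2\gamma N}{Q}\Big)D+\frac{(2N+\alpha Q)X+(2N+\beta Q)E}{2k}\le\Big(1+\frac{2\gamma}{b-1}\Big)D+\frac{C_1}{2k}\,x\Psi_N.$$
Now sum over the phases and apply Lemma 5.2. The total cost is at most
$$(1+\epsilon)^2\left[\frac{C_1}{\ln b}\,(M_k^*-D^*)+\Big(1+\frac{2\gamma}{b-1}+\frac{C_2}{\ln b}\Big)D^*\right].$$
Since $\ln4.4>1.4816$, both coefficients in the bracket are below 4.1318. As $0\le D^*\le M_k^*$, the cost is at most $4.132M_k^*$. □

## 6. *Forests That Cost No More than Paths*

We now study an auxiliary problem. Its input is as follows.

- A set V of points with distances d, partitioned into *regions* of diameter at most $\Delta>0$. Each point has a nonnegative integer weight $p(v)$.
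- Distinct *sources* $s_1,\dots,s_K\in V$, with at least one in each region.
- *Sinks* $t_1,\dots,t_K\notin V$, where $t_i$ is assigned to the region of $s_i$.

There is an arc from each point to every other non-source point of its region, and to every sink of its region. An arc between points costs $c(u,v)=d(u,v)$. An arc into a sink has a given cost in $[0,\Delta]$. An *edge* always joins two points of the same region.

A *linking forest* consists of K vertex-disjoint out-arborescences, each rooted at a source and containing exactly one sink. Its weight is the weight of its points. It is a *path system* if all K arborescences are directed paths, and it is *spanning* if it contains all of V.

THEOREM 6.1. *Let m be an integer and $0<\eta\le1$. Suppose that some path system has weight at least m, and let Γ be the least cost of one. In polynomial time we can find a linking forest of weight at least m and cost at most $(1+4\eta)\Gamma+O(\Delta/\eta)$.*

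Call an edge set F *W-rooted* if each of its edges lies in a component of F that meets W. Suppose S is a linking forest with point set W, and F is W-rooted. By orienting F and dropping redundant edges, we extend S to a linking forest on $W\cup V(F)$ of cost at most $c(S)+d(F)$. We can also add any single point to a linking forest at cost at most Δ.

6.1. THE SITUATION WITH PENALTIES. Fix a penalty $\lambda>0$. We grow variables $y_U$, for $U\subseteq V$, starting from zero.

An edge uv is *tight* if the variables of the sets containing exactly one of u and v sum to $d(u,v)$. The components of the graph of tight edges are the *clusters*. The *slack* of a set U is $\lambda p(U)-2\sum_{U'\subseteq U}y_{U'}$. A cluster is *active* if it is not a whole region, and it either contains a source or has positive slack.

Raise the variables of all active clusters at unit rate, until every region is a cluster. There are $O(|V|)$ events. The sets with $y_U>0$ are the *moats*, and they form a laminar family. The sum of the variables across an edge never exceeds its length.

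A moat without a source has nonnegative slack. Summing over maximal moats shows that the same holds for every set without a source. From now on, W denotes a set of points containing all sources. We have
$$g(W):=2\sum_{U\cap W=\emptyset}y_U\le\lambda\,p(V\setminus W).\tag{3}$$

A set T of tight edges is *compatible* if it consists of one spanning tree per region and every moat is connected in T. Recording edges as they merge clusters gives such a set. Among the maximal forests of tight edges, the compatible ones are exactly those that maximize the sum, over moats, of the number of edges inside the moat. By (M1), they are the bases of a matroid.

LEMMA 6.2. *Let T be compatible. There is a subforest $T_W\subseteq T$ on V with exactly one point of W in each component, such that the following holds when it is directed away from W. Each moat disjoint from W is entered exactly once, and no other moat is entered.*

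PROOF. Order the edges of T by the size of the smallest moat containing both ends, putting edges inside no moat last. Keep an edge unless it would join two components that both meet W. Each final component contains exactly one point of W.

All edges inside a moat U are considered before any edge leaving U. If U is disjoint from W, they are all kept. Then U is connected and is entered once. If U meets W, then each point of U is joined to W within U by the time these edges have been considered. So U is not entered. □

LEMMA 6.3. *Given a compatible T and a set W, we can find a W-rooted $F\subseteq T$ with*
$$d(F)+\lambda\,p\big(V\setminus(W\cup V(F))\big)\le g(W).$$

PROOF. Call a moat or singleton *dead* if it is disjoint from W and has zero slack. Start with $T_W$. While some dead set has remaining points but no remaining arc leaves it, delete these points. Let F be the remaining arcs and A the deleted points. The parent of a remaining point remains, so F is W-rooted.

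The set A is a disjoint union of dead sets, so
$$\lambda p(A)\le2\sum_{U\subseteq A}y_U.\tag{4}$$

Let in(U) and out(U) count the arcs of F entering and leaving U. Consider a time strictly between two growth events. Partition the regions that are not yet clusters into parts, namely the maximal sets among singletons and moats grown so far.

A part that is not growing has zero slack. Indeed, it lies in a source-free cluster of zero slack, and that slack is the sum of the nonnegative slacks of its parts. If such a part meets W, it is not entered. Otherwise it is dead and is entered at most once, and if it is entered then it is also left. So in(U) ≤ out(U) for every part that is not growing.

The sums of in(U) and of out(U) over all parts are equal. Hence, over the growing parts, the sum of out(U) is at most the sum of in(U). Integrating over time and using tightness,
$$d(F)=\sum_Uy_U\big(\mathrm{in}(U)+\mathrm{out}(U)\big)\le2\sum_Uy_U\,\mathrm{in}(U)\le2\sum_{U\cap W=\emptyset,\ U\not\subseteq A}y_U.$$
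Adding (4) proves the lemma. □

It remains to choose W. Put $r(v)=\sum_{U\ni v}y_U$ for points, and $r(t_i)=r(s_i)$ for sinks. Define *shifted costs*
$$\tilde c(u,v)=c(u,v)+r(v)-r(u).$$
For two points of a region we have $|r(u)-r(v)|\le d(u,v)$. Thus $|\tilde c|\le2\Delta$ on every arc. For an arc between points,
$$\tilde c(u,v)\ge2\sum_{U:\ v\in U,\ u\notin U}y_U,\tag{5}$$
with equality if uv is tight. On a path system the shifts cancel, so its shifted cost equals its cost.

For a spanning linking forest B and a set $Y\subseteq V$, let $B[Y]$ be the union of the paths in B from the sources to the sinks and to Y. This is again a linking forest.

LEMMA 6.4. *Let $\Lambda=\Gamma+\lambda(p(V)-m)$.*

*(a) Some spanning linking forest has shifted cost at most Λ.*

*(b) If B is a spanning linking forest and W is the point set of $B[Y]$, then $c(B[Y])+g(W)\le\tilde c(B)+|Y|\Delta$.*

PROOF. (a) Take a path system of cost Γ whose point set W has weight at least m, and add $T_W$. By Lemma 6.2 and equality in (5), the result has shifted cost $\Gamma+g(W)$. Now apply (3).

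(b) The forest $B[Y]$ is the arc-disjoint union of a path system and at most $|Y|$ further paths. The shifts telescope along each path, so $c(B[Y])\le\tilde c(B[Y])+|Y|\Delta$. Every moat disjoint from W is entered by an arc of $B\setminus B[Y]$, and no arc of this set enters a sink. By (5), $\tilde c(B\setminus B[Y])\ge g(W)$. □

Define two matroids on the arcs. A set is independent in $\mathcal M_1$ if no two of its arcs have the same head. It is independent in $\mathcal M_2$ if it forms an undirected forest after all sinks are identified. Both matroids have rank $|V|$.

A common independent set is a disjoint union of arborescences, each with at most one sink. If it has $|V|$ arcs, it has K components. Thus the common bases are exactly the spanning linking forests.

> **Algorithm.** Subroutine Forest(λ)
>
> Grow the moats and record a compatible T.
>
> By (M2), find a spanning linking forest B of least shifted cost.
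>
> Apply Lemma 6.3 to T and the point set W of S = B[∅], obtaining F. Return (S, F).

The *cost* of such a pair is $c(S)+d(F)$, and its *weight* is $p(W\cup V(F))$. By Lemmas 6.3 and 6.4, the output satisfies
$$\text{cost}\le\Gamma+\lambda(\text{weight}-m).\tag{6}$$

6.2. THE SITUATION WITH A QUOTA. Call a pair *heavy* if its weight is at least m, and *light* otherwise.

Once the outcomes of its comparisons are fixed, every number computed by Forest is an affine function of λ with coefficients of polynomial size. We can therefore run it symbolically at $\lambda^-$ or $\lambda^+$, that is, at all values sufficiently close to λ on the given side. If the output at $0^+$ is heavy, then (6) shows that its cost is at most Γ, and Theorem 6.1 follows. Assume from now on that it is light.

LEMMA 6.5. *In polynomial time we can find $\lambda>0$ such that the output at $\lambda^-$ is light and the output at $\lambda^+$ is heavy. Both outputs satisfy (6) at λ. With respect to the moats at λ, the sets $T^\pm$ of the two runs are compatible, and the forests $B^\pm$ have least shifted cost.*

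PROOF. We use parametric search [Megiddo 1979]. Since $\Gamma\le|V|\Delta$, inequality (6) forces the output to be heavy when $\lambda>|V|\Delta$. Maintain an interval $(\lambda_1,\lambda_2)$ with a light output at $\lambda_1^+$ and a heavy output at $\lambda_2^-$, and simulate Forest on the whole interval.

When a comparison changes its outcome at an interior point $\lambda_0$, run Forest at $\lambda_0^-$ and $\lambda_0^+$. If the first output is heavy, set $\lambda_2=\lambda_0$. Otherwise, if the second is light, set $\lambda_1=\lambda_0$. Otherwise return $\lambda_0$. We return before the simulation ends, since the output is not constant on the interval.

We claim that on either side, the growth process converges to the process at λ. The sequence of events is fixed on that side, and their times are affine, so a limit schedule exists. In the limit, no edge is overloaded, no source-free set has negative slack, and tight edges and zero slacks persist.

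Consider an interior time of a stage that has positive duration in the limit. A growing set is connected by tight edges. Since it continues to grow, no tight edge leaves it, and it has positive slack unless it contains a source. It is therefore an active cluster for λ. Every other cluster is a union of clusters that are inactive in the nearby runs, so it is inactive too. The limit schedule thus follows the growth rule for λ. This rule determines the schedule uniquely, which proves the claim.

It follows that the edges of $T^\pm$ are tight at λ. Every moat at λ is also a moat nearby, so it is connected in $T^\pm$. The optimality of $B^\pm$ and inequality (6) pass to the limit. □

Fix this λ and its moats.

LEMMA 6.6. *In polynomial time we can find a sequence of spanning linking forests from $B^-$ to $B^+$, each of shifted cost at most $\Lambda+4\Delta$, such that consecutive forests have a symmetric difference of at most four arcs.*

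PROOF. First, a common independent set of size $|V|-1$ can be completed to a common base by adding one arc. Such a set has $K+1$ components. Exactly one of their roots, v, is not a source, and exactly one component, C, has no sink. Counting within each region shows that v and C lie in the same region. If $v\in C$, add an arc to v from a source of that region. Otherwise, add an arc to v from the root of C.

Split $\tilde c=w_1+w_2$ as in (M2). Let $\mathcal M_i'$ be the matroid whose bases are the bases of $\mathcal M_i$ of minimum $w_i$-weight. The common bases of $\mathcal M_1'$ and $\mathcal M_2'$ are exactly the spanning linking forests of least shifted cost.

Let $B\ne B^+$ be one of them. For $e\in B\setminus B^+$ and $f\in B^+\setminus B$, draw $e\to f$ if $B-e+f$ is a base of $\mathcal M_1'$, and $f\to e$ if it is a base of $\mathcal M_2'$. By base exchange, every node of this digraph has a successor. Take a shortest cycle $e_1,f_1,\dots,e_l,f_l$.

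The cycle has no chords. By (M3), exchanging all of it gives a common base $B'$ of $\mathcal M_1'$ and $\mathcal M_2'$. For the same reason, for $0\le j<l$, the set
$$I_j=B-\{e_1,\dots,e_{j+1}\}+\{f_1,\dots,f_j\}$$
is independent in both matroids: $I_j+e_{j+1}$ is a base of $\mathcal M_1'$, and $I_j+e_1$ is a base of $\mathcal M_2'$.

The numbers $\tilde c(f_i)-\tilde c(e_i)$ sum to zero. Start the cycle just after a largest partial sum, so that all partial sums are nonpositive. Then $\tilde c(I_j)\le\Lambda+2\Delta$. Completing each $I_j$ gives a sequence of the required kind from B to $B'$. Since $B'$ is closer to $B^+$ than B is, at most $|V|$ repetitions suffice. □

The next lemma interpolates between two solutions that lie in the same forest.

LEMMA 6.7. *Let F and $F'$ be W-rooted edge sets whose union is a forest. Let $\mu\in[0,1]$ and $L=(1-\mu)d(F)+\mu d(F')$. We can find $W''\supseteq W$ with $|W''\setminus W|=O(1/\eta)$, and a $W''$-rooted set $F''$, such that $d(F'')\le(1+4\eta)L+6\Delta$ and*
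$$p(W''\cup V(F''))\ge(1-\mu)\,p(W\cup V(F))+\mu\,p(W\cup V(F')).$$

PROOF. By symmetry assume $d(F)\le d(F')$, so that $d(F)\le L$. Put $\tau=\eta L+\Delta$. Extend $F\cup F'$ by artificial links to a rooted tree on V. Apply Lemma 4.2, counting only the lengths of edges in F. This gives at most $1/\eta+1$ pieces. Add their top vertices to W, and call the result $W'$.

A point shared by two pieces is the top of one of them. Hence, for each piece J, both $F\cap J$ and $F'\cap J$ are $W'$-rooted, and different pieces contain disjoint sets of points outside $W'$.

Let $\ell_J,\ell_J'$ be the lengths of $F\cap J$ and $F'\cap J$, and let $a_J,a_J'$ be the weights they cover outside $W'$. Over $\mu_J\in[0,1]$, minimize $\sum_J\big((1-\mu_J)\ell_J+\mu_J\ell_J'\big)$ subject to
$$\sum_J\big((1-\mu_J)a_J+\mu_Ja_J'\big)\ge\sum_J\big((1-\mu)a_J+\mu a_J'\big).$$
The optimum is at most L, and an optimal vertex has at most one fractional coordinate. Take $F\cap J$ where $\mu_J=0$, and $F'\cap J$ where $\mu_J=1$.

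In a fractional piece J, take all of $F\cap J$, which has length at most $2\tau+\Delta$. Next, identify the points of $W'$ in $F'\cap J$ to a single root, take a spanning tree, and split it by Lemma 4.2 using the true lengths. Credit the weight of each nonroot point not covered by $F\cap J$ to the subtree containing its parent edge.

Take these subtrees in decreasing order of credit per unit length, until at least a $\mu_J$ fraction of the total credit is collected. All but the last have total length at most $\mu_J\ell_J'\le L$. So we take at most $1/\eta+2$ of them. Add their top vertices to $W'$ to obtain $W''$.

The total credit is at least $a_J'-a_J$, so we cover weight at least $(1-\mu_J)a_J+\mu_Ja_J'$ in J outside $W'$. The length taken over all pieces is at most $L+2(2\tau+\Delta)$. □

PROOF OF THEOREM 6.1. We first refine the sequence of Lemma 6.6. For consecutive members B and $B'$, let Y be the set of points that are ends of arcs in their symmetric difference. Then $|Y|\le8$.

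The forests $B[Y]$ and $B'[Y]$ have the same points. Indeed, each is obtained from Y and the sinks by repeatedly taking parents, and the tails of the arcs on which B and $B'$ differ already lie in Y.

We can pass from $B[\emptyset]$ to $B[Y]$ one point at a time, extending the paths to the members of Y in turn. Every intermediate forest is $B[Y']$ for some $Y'$ with $|Y'|\le8$. The same holds for $B'$.

This gives a sequence of linking forests S from $B^-[\emptyset]$ to $B^+[\emptyset]$, whose point sets W change by at most one point per step. By Lemma 6.4(b), each satisfies $c(S)+g(W)\le\Lambda+12\Delta$. Keep $T=T^-$ during these steps. Then keep $S=B^+[\emptyset]$, and change $T^-$ into $T^+$ by single exchanges through compatible sets.

At every step, obtain $F\subseteq T$ from Lemma 6.3. Place the two outputs of Lemma 6.5 at the two ends of the sequence. Every pair now satisfies (6) with an added error of at most 12Δ. The first is light and the last is heavy.

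So there are consecutive states $(S,T,F)$ and $(S',T',F')$, the first light and the second heavy. Choose μ so that the combination of their weights with coefficients $1-\mu$ and μ equals m. The same combination of their costs is at most $\Gamma+12\Delta$.

Let W consist of the points of S and $S'$, together with the ends of the at most two edges on which T and $T'$ differ. Remove these edges from F and $F'$. What remains of each is W-rooted, still covers its former points together with W, and lies in the forest $T\cap T'$. Apply Lemma 6.7.

Take the cheaper of S and $S'$. Add the $O(1/\eta)$ missing points of $W''$, at cost at most Δ each, and extend by $F''$. The weight is at least m, and the cost is at most $(1+4\eta)(\Gamma+12\Delta)+O(\Delta/\eta)$. □

## 7. *From Forests to Routes*

We now prove Theorem 3.2. Let $P_1,\dots,P_k$ be the routes in its hypothesis, and put $H=R/(1-\theta)$. Since $h(P_i)\le d(P_i)$, each route has length at most H. Discard the customers of height greater than H. Replace s by k coincident copies, one per route.

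Fix a small η with $1/\eta$ an integer. We will find a connected multigraph G that contains at least m customers, with k edge-disjoint trails from s to points $z_1,\dots,z_k$, such that
$$d(G)-\theta\sum_ih(z_i)\le kR+O(\eta kH).\tag{7}$$
Theorem 3.2 then follows from Lemma 4.1, once η is a sufficiently small multiple of $(1-\theta)\epsilon$.

7.1. THE SITUATION WITH MANY REPAIRMEN.

LEMMA 7.1. *If $k\ge\eta^{-2}$, we can find such a G in polynomial time.*

PROOF. Use a single region, with $\Delta=2H$. The sources are the copies of s, with weight 0, and each customer has weight 1. An arc from v to any sink costs $\theta(H-h(v))$. The routes $P_i$ show that $\Gamma\le kR+k\theta H=kH$.

Apply Theorem 6.1, and let $z_1,\dots,z_k$ be the parents of the sinks. Delete the sinks and identify the sources to obtain G. The tree paths to the $z_i$ are the trails. We have
$$d(G)+k\theta H-\theta\sum_ih(z_i)\le(1+4\eta)kH+O(H/\eta).$$
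Since $1/\eta\le\eta k$, this implies (7). □

7.2. THE SITUATION WITH FEW REPAIRMEN. Here we reduce the additive error by making the regions small.

LEMMA 7.2. *If $k<\eta^{-2}$, we can find in polynomial time, for fixed η, a list of multigraphs with trails that includes such a G.*

PROOF. Define the constants
$$q=k(1+\eta^{-2}),\qquad K_0=k+qk\eta^{-2},\qquad M=K_0/\eta.$$
Subdivide every edge of the complete graph into M equal parts, and use shortest-path distances. The original distances do not change. Each $P_i$ becomes a path whose edges have length at most $H/M$, and these paths are vertex-disjoint.

*Regions.* There are at most q *centers* on the paths such that every point of the paths is within $\eta^2H$ of a center. For a radius $\rho\in[\eta^2H,2\eta^2H]$, assign each point to the first center within distance ρ, and discard unassigned points. This gives regions of diameter at most $\Delta=4\eta^2H$.

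If ρ is uniformly random, a path edge uv joins different regions with probability at most $q\,d(u,v)/(\eta^2H)$. So for some ρ there are at most $qk\eta^{-2}$ such *crossing edges*. They break the paths into $K\le K_0$ subpaths. Let the jth subpath run from $s_j$ to $e_j$. Discard the regions that contain no subpath.

Let Z consist of all $s_j$ and $e_j$, and at most kM further points of the paths, chosen so that consecutive points of Z on a path are within $2H/M$ of each other.

We enumerate the centers, the radius, the set Z, and the ordered list of pairs $(s_j,e_j)$ on each path. Only distances from centers matter for the radius, so there are polynomially many choices. Consider the correct one.

*The forest.* Use the $s_j$ as sources, and let an arc from v to $t_j$ cost $d(v,e_j)$. Give customers weight 1 and other points weight 0, and then add $n+1$ to the weight of each point of Z. Use the quota $m+(n+1)|Z|$. A forest meets this quota exactly when it contains Z and at least m customers. The subpaths form a path system that does so, with sink arcs of cost zero.

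Apply Theorem 6.1. Identify each $t_j$ with $e_j$, add the crossing edges, and identify the copies of s. Since $\Delta/\eta=4\eta H$, the resulting multigraph has length at most $\sum_id(P_i)+O(\eta kH)$.

*The trails.* Start at a copy of s, and follow its arborescence to its sink $t_j$. If $e_j$ is not the end of one of the $P_i$, take the crossing edge after $e_j$. This leads to another source, from which we repeat.

Each source is reached in this way from at most one sink, and the copies of s are reached from none. So no arborescence is used twice. We obtain k edge-disjoint trails, which end at the ends of $P_1,\dots,P_k$ in some order.

*Connectivity.* The multigraph has at most K components. It contains Z, and each component meets Z. The links between consecutive points of Z connect all of Z through the depot. Hence the cheapest way to join the components costs at most $K\cdot2H/M\le2\eta H$. Let G be the result. Then
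$$d(G)-\theta\sum_ih(z_i)\le\sum_i\big(d(P_i)-\theta h(P_i)\big)+O(\eta kH),$$
which gives (7). □

In the second case, we apply Lemma 4.1 to every valid member of the list, and keep the collection of least total ψ among those that visit at least m customers. This proves Theorem 3.2 and completes the proof of Theorem 3.1.
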